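# Deadline-Aware Scheduling over Fixed Lists of RU Configurations: A Tight 4/3 Ratio in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A WiFi 6 access point in a factory has to decide which packets to deliver before their deadlines. Packets are sent in synchronized batches, and each batch uses one permitted division of the channel into resource units (RUs). Jain et al. introduced the problem of maximizing the profit of the delivered packets and gave a $(12+\varepsilon)$-approximation.

For any constant number of RU types, we give a deterministic $(4/3+\varepsilon)$-approximation that runs in quasi-polynomial time. Profits, release times, deadlines and transmission times are arbitrary. The permitted configurations may be given by a bandwidth budget or by a list.

For lists, this ratio is the best possible. For every $\varepsilon>0$ we construct a fixed list of configurations for which a $(4/3-\varepsilon)$-approximation is NP-hard. These lists are not those of the standard.

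The algorithm also gives a quasi-polynomial $(4/3+\varepsilon)$-approximation for classical weighted throughput maximization on a constant number of unrelated machines. The best published ratio for that problem is 2, even on one machine.

## 1 Introduction

A wireless factory carries control messages, safety alarms and monitoring data over one channel. When not all of them can arrive on time, the scheduler determines which are lost. We ask how close to the best choice a scheduler can be guaranteed to come.

**Background on Synchronized Scheduling:** WiFi 6 divides its channel into RUs, so that several stations can transmit together. Only certain divisions, called *configurations*, are permitted. All transmissions of a batch begin at the same moment, and the next batch must wait for the slowest of them.

Jain et al. [1] modeled this as *Deadline-aware Parallel Machines Scheduling with Synchronized start* (DPMSS). They proved strong NP-hardness and obtained a $(12+\varepsilon)$-approximation by local search. This leaves the approximability anywhere between 1 and 12.

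**Why Few RU Types?** We say that two RUs have the same *type* if they are interchangeable. The standard has seven RU sizes and a fixed list of configurations. The number of types therefore stays constant as the traffic grows. We study this regime and put no restriction on the packets.

**Challenges:** With a single RU, DPMSS is weighted non-preemptive throughput maximization. The factor 2 for that problem dates from around 2000 [2, 3, 4].

Better ratios are known for equal profits. They come from first cutting time into blocks that each hold few jobs of a good schedule. The cuts are paid for by counting the jobs that cross them. With arbitrary profits this accounting fails, since one long job can be worth as much as any number of short ones.

**Our Approach:** We separate reserving channel time from choosing packets. A batch *issues tickets*, and a job *claims* a ticket that suits it. We prove that some near-optimal schedule has two properties.

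- Every job makes its claim either at its release time or at its deadline.
- At any moment, only polylogarithmically many kinds of tickets are outstanding.

Such a schedule is a path in a layered graph of quasi-polynomial size, and each job appears in only two layers. A linear program lets us sample a path so that the two chances of a job are conditionally independent. This loses at most a quarter of the profit. Our hardness proof builds instances in which essentially every job has just these two chances, and shows that the loss is unavoidable.

Our contributions are as follows.

1. We give a deterministic $(4/3+\varepsilon)$-approximation for DPMSS with $n$ jobs and $\kappa$ RU types. Its running time is $\exp(O(\kappa\,\varepsilon^{-4}\log^7(\kappa n)))$ times a polynomial in the input length (Theorem 8).
2. For every $\varepsilon>0$, we construct a fixed list of configurations for which a $(4/3-\varepsilon)$-approximation is NP-hard (Theorem 5). Over fixed lists, $4/3$ is therefore the exact threshold for quasi-polynomial algorithms, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.
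3. We obtain a quasi-polynomial $(4/3+\varepsilon)$-approximation for weighted throughput on any constant number of unsynchronized unrelated machines (Theorem 14).
4. If the channel is faster by a factor $1+\varepsilon$, we obtain a $(1-\varepsilon)$ fraction of the original optimum. The time is quasi-polynomial for constant $\kappa$ and quasi-polynomially bounded transmission times (Theorem 15).

The algorithm of [1] is much faster than ours, and it allows any number of RU types. Our results concern what can be guaranteed, and we report no experiments.

## 2 Related Work & Motivation

### 2.1 Related Work

**Batch scheduling:** The closest work is [1]. Its formal model limits the total bandwidth of the active RUs, and its implementation searches a list of configurations. We treat both descriptions. Bar-Noy et al. [5] gave constant-factor approximations for other models of throughput maximization with batching.

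**Weighted throughput:** Bar-Noy, Guha, Naor and Schieber [2] gave the first constant factors. A ratio of $2+\varepsilon$ on unrelated machines is due to Bar-Noy et al. [3] and to Berman and DasGupta [4]. We know of no published improvement for general weighted instances on one machine, even in quasi-polynomial time.

More is known with additional resources. Im, Li, Moseley and Torng [11] gave a quasi-polynomial approximation scheme on identical machines of speed $1+\varepsilon$. Theorem 15 is an analogue for synchronized batches. Armbruster et al. [12] gave a quasi-polynomial $(2+\varepsilon)$-approximation, under resource augmentation, for unsplittable flow on a path with time windows.

**Unweighted throughput:** Chuzhoy, Ostrovsky and Rabani [6] achieved $e/(e-1)+\varepsilon$, and Im, Li and Moseley [7] went below this value. Armbruster, Grandoni, Tinguely and Wiese [8] achieved $4/3+\varepsilon$, and $5/4+\varepsilon$ in pseudo-polynomial time. Further work [9, 10] has reached $12/11+\varepsilon$. An approximation scheme is known for constantly many machines and processing times [13].

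The factor $4/3$ in [8] arises because a time window has two ends. We use the same observation, without computing a partition into blocks.

**Techniques:** Our tickets build on the grouping of sizes in bin packing [15] and on the coarse profiles used in quasi-polynomial dynamic programs [11, 12, 14]. Our linear program conditions on the choices along a root-to-leaf path and is rounded from the top down. This method comes from work on cut problems [16, 17].

Our hardness proof uses the two-prover covering gadget of Lund and Yannakakis [20] and Feige [18]. The new parts are the reduction of weighted schedules to paths with two layers per job, and an embedding of that gadget into time windows that preserves its whole gap.

### 2.2 Requirement of a Stronger Relaxation

Consider one RU and two jobs of profit 1, both with window $[0,T]$. One has length $T$ and the other has length 1. Only one can be scheduled.

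The usual time-indexed linear program can take the short job to extent $1/T$ in every slot and the long job to extent $1-1/T$. Its value is then $2-1/T$, which is the familiar gap of 2 (see [2]).

The short job is counted once on average. Conditioned on the long job being absent, however, it is counted $T$ times. Our relaxation bounds the use of each job *conditionally*. Reducing each job to two layers ensures that one conditioning step per job is enough.

## 3 Problem Definition

We first state the model and an equivalent way of describing schedules. We then prove the lower bound.

### 3.1 Problem Model

There are $n\ge2$ jobs. Job $j$ has an integer release time $r_j\ge0$, an integer deadline $d_j>r_j$ and an integer profit $w_j\ge0$. Its *window* is $[r_j,d_j]$.

There are $\kappa$ RU types. On an RU of type $k$, job $j$ needs time $p_{kj}$, which is a positive integer or $\infty$. If transmissions may last at most $\delta$, we replace larger values by $\infty$. Let $P$ be the set of finite processing times, so $|P|\le\kappa n$.

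A *configuration* is a vector $c\in\mathbb Z_{\ge0}^{\kappa}$ that counts the active RUs of each type. The family $\mathcal C$ of permitted configurations is given in one of two forms.

- **Budget form.** There are $m_k$ RUs of type $k$, each of bandwidth $b_k\ge 0$, and $\mathcal C=\{c: c_k\le m_k\text{ for all }k,\ \sum_k b_kc_k\le B\}$. This is the formal model of [1], with identical machines collected into types.
- **List form.** A list of vectors is given, and $\mathcal C$ consists of the vectors dominated by a listed one.

Our algorithms use only that $\mathcal C$ is closed downward and that membership can be tested in polynomial time.

**Definition 1 (DPMSS).** A *batch* consists of an integer start time $s$, a nonempty set of jobs, and a type $k(j)$ for each of these jobs, such that:

1. the numbers of jobs of each type form a vector in $\mathcal C$;
2. every job of the batch satisfies $r_j\le s$ and $s+p_{k(j)j}\le d_j$.

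The batch has *length* $\ell=\max_j p_{k(j)j}$ and occupies $[s,s+\ell)$. A *schedule* is a set of batches that occupy disjoint intervals and have no job in common. The goal is to maximize the total profit of the scheduled jobs.

We write $\mathrm{OPT}$ for the maximum profit. Removing jobs from a schedule, and discarding empty batches, again gives a schedule.

### 3.2 A Ticket Viewpoint

A ticket promises an RU for some duration. It does not name a job, and it gives only a range for the start time.

**Definition 2 (Tickets).** A *ticket* is a tuple $\tau=(k,p,a,b)$ with type $k$ and length $p\in P$. Job $j$ *accepts* $\tau$ if
$$p_{kj}\le p,\qquad r_j\le a,\qquad b+p_{kj}\le d_j .$$
An *issue at time $s$* is a nonempty multiset of tickets, each with $a\le s\le b$, whose type counts form a vector in $\mathcal C$. It occupies $[s,s+\ell)$, where $\ell$ is its largest ticket length.

**Definition 3 (Plans).** A *plan* consists of issues that occupy disjoint intervals, together with a multiset of *claims* $(j,\tau)$ in which $j$ accepts $\tau$. Every ticket must be claimed exactly as often as it is issued. The profit of the plan is the total profit of the jobs that make at least one claim.

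**Observation 4.** A plan can be converted in polynomial time into a schedule with the same profit.

*Proof.* For each ticket, match its claims to its issued copies. Keep one claim for each job that has any, and put the job into a batch at the time $s$ of the matching issue. Then $r_j\le a\le s$ and $s+p_{kj}\le b+p_{kj}\le d_j$. Each batch uses no more RUs and no more time than its issue. ∎

### 3.3 Hardness of Approximation

**Theorem 5.** For every $\varepsilon>0$ there is a fixed list of configurations for which it is NP-hard to distinguish the following two cases:

- all jobs can be scheduled;
- every schedule earns at most a $3/4+\varepsilon$ fraction of the total profit.

This holds even when all times and profits are bounded by a polynomial in $n$.

We reduce from Label Cover. An instance is a bipartite graph $(X,Y,E)$ with disjoint label sets $A_X,A_Y$ and a map $\pi_e:A_X\to A_Y$ for each edge $e$. A labeling satisfies $e=(x,y)$ if $\pi_e$ sends the label of $x$ to the label of $y$.

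**Theorem 6 (Feige [18], Raz [19]).** For every $\eta>0$ there are fixed label sets and fixed degrees $d_X,d_Y$ with the following property. On instances in which all vertices of $X$ have degree $d_X$ and all vertices of $Y$ have degree $d_Y$, it is NP-hard to distinguish whether some labeling satisfies every edge, or no labeling satisfies more than an $\eta$ fraction of the edges.

Fix $\eta\in(0,1)$. We may assume $d_Y\le\eta\,d_X$. To arrange this, replace every vertex of $Y$ by a large constant number of copies, each with the same neighbors and maps. This multiplies $d_X$ by that constant and keeps $d_Y$. It also keeps the largest satisfiable fraction, because the $i$-th copies together with $X$ form the original instance for each $i$.

Put
$$m=d_X2^{|A_Y|},\qquad m'=d_Y2^{|A_Y|}\le\eta m,\qquad \nu=|X|+|Y|,\qquad N=|E|\,2^{|A_Y|}.$$
Then $N=|X|\,m$ and $N\ge2|E|\ge\nu$.

**Configurations.** There is one RU type for each label. For each $a\in A_X$, the list has a configuration of $m$ RUs of type $a$. For each $b\in A_Y$, it has a configuration of $m'$ RUs of type $b$. The list depends only on $\eta$. Every batch uses a single type and contains at most $m$ jobs.

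**Sizes.** Order the vertices as $x_1,\dots,x_{|X|},y_1,\dots,y_{|Y|}$ and define
$$\sigma(x_i)=2\nu+1-i,\qquad \sigma(y_i)=\nu+i .$$
All sizes lie in $[\nu+1,2\nu]$. They decrease along $X$ and increase along $Y$. Every size in $X$ exceeds every size in $Y$.

**Instances.** We define instances $I_0,I_1,\dots$ recursively. Instance $I_h$ lies in a time horizon $[0,T_h]$ and has total profit $W_h$.

Instance $I_0$ has one job of profit $W_0$, with window $[0,1]$ and processing time 1 on every type. Thus $T_0=1$.

For $h\ge1$, let $g=T_{h-1}$. The horizon of $I_h$ has one *bin* for each vertex, in the order above. The bin of $v$ has length $2g\,\sigma(v)$. Between consecutive bins lies a *separator* of length $g$, which holds a translated copy of $I_{h-1}$.

Instance $I_h$ also has $N$ *top jobs* $(e,z)$, one for each edge $e=(x,y)$ and each $z\in\{0,1\}^{A_Y}$. Such a job has profit $\omega_h=W_{h-1}/(2m)$. Its window runs from the start of the bin of $x$ to the end of the bin of $y$. Its finite processing times are

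- $2g\,\sigma(x)$ on each type $a\in A_X$ with $z_{\pi_e(a)}=0$;
- $2g\,\sigma(y)$ on each type $b\in A_Y$ with $z_b=1$.

The separators make it unprofitable to run a batch across two bins. A single valuable job in each separator would do this too, but such easy jobs would dilute the gap. We therefore use smaller copies of the hard instance.

A batch occupying $[s,t)$ *covers* the separator $[u,u+g]$ if $s<u$ and $t\ge u+g$. In that case no job of the separator's copy is scheduled, since such a job needs a batch that starts in $[u,u+g)$.

**Lemma 7.** Suppose that no labeling satisfies more than an $\eta$ fraction of the edges. In any schedule of top jobs of $I_h$, the batches that cover no separator contain at most $(3/4+2\eta)N$ jobs.

*Proof.* Assign such a batch to vertex $v$ if it starts in the bin of $v$ or in the separator just before that bin, taking these intervals half-open. The batch then lies within the bin and its adjacent separators, and its length is less than $2g(\sigma(v)+1)$.

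Every batch of top jobs has length at least $2g(\nu+1)$, and $\sigma(v)\le2\nu$. Hence at most one batch is assigned to $v$.

Consider a job $(e,z)$ of that batch, with $e=(x,y)$. It runs for longer than $2g$, so it runs for a positive time inside the bin of $v$. Its window consists of whole bins and separators, so $v$ lies between $x$ and $y$ in the order, endpoints included. Also, its processing time is $2g\,\sigma(x)$ or $2g\,\sigma(y)$, and the size in question is at most $\sigma(v)$. There are four cases.

- *$v\in X$ and the type is in $A_X$.* Then $x$ is not after $v$, and $\sigma(x)\le\sigma(v)$. Hence $x=v$.
- *$v\in Y$ and the type is in $A_Y$.* Then $y$ is not before $v$, and $\sigma(y)\le\sigma(v)$. Hence $y=v$.
- *$v\in Y$ and the type is in $A_X$.* This is impossible, because $\sigma(x)>\sigma(v)$.
- *$v\in X$ and the type is in $A_Y$.* All such batches together contain at most $|X|m'\le\eta N$ jobs.

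In the first two cases, label $v$ with the type of its batch. Label the remaining vertices arbitrarily.

Suppose that $x$ and $y$ receive labels $a$ and $b$. A batch of the first two kinds can contain $(e,z)$ only if $z_{\pi_e(a)}=0$ or $z_b=1$. If $e$ is not satisfied, these are different coordinates, so the condition holds for exactly three quarters of the vectors $z$. The first two cases therefore account for at most $(3/4+\eta)N$ jobs. Adding the last case proves the lemma. ∎

*Proof of Theorem 5.* Suppose first that a labeling satisfies every edge. At the start of the bin of each $x\in X$, with label $a$, send all top jobs $(e,z)$ with $x\in e$ and $z_{\pi_e(a)}=0$. There are at most $m$ of them.

Every remaining top job has $z_b=1$, where $b$ is the label of its endpoint $y\in Y$. Send it at the start of the bin of $y$, which receives at most $m'$ jobs. The separators stay free, so by induction all jobs of $I_h$ can be scheduled.

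Now suppose that no labeling satisfies more than an $\eta$ fraction of the edges. Let $\rho=3/4+2\eta$ and $\theta=2m/(2m+1)$. Since $W_h=N\omega_h+(\nu-1)W_{h-1}$ and $N\ge\nu$, we have
$$(\nu-1)W_{h-1}\le\theta\,W_h .$$
We show by induction that
$$\mathrm{OPT}(I_h)\le(\rho+\theta^h)\,W_h .$$

This is clear for $h=0$. For $h\ge1$, take any schedule and restrict it to the top jobs. Suppose that $q$ of the restricted batches cover a separator.

Each of these batches earns at most $m\omega_h=W_{h-1}/2$. At least $q$ distinct separators are covered, also in the original schedule, so their copies earn nothing. Every other copy earns at most $\mathrm{OPT}(I_{h-1})$. By Lemma 7, the total profit is at most
$$\rho N\omega_h+q\,\frac{W_{h-1}}2+(\nu-1-q)(\rho+\theta^{h-1})W_{h-1}.$$
Since $\rho>1/2$, this is largest for $q=0$, where it equals
$$\rho W_h+\theta^{h-1}(\nu-1)W_{h-1}\le(\rho+\theta^h)W_h .$$

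Choose a constant $h^*$ with $\theta^{h^*}\le\eta$, and output $I_{h^*}$ with $W_0=(2m)^{h^*}$. By induction $W_h$ is divisible by $(2m)^{h^*-h}$, so all profits are integers.

We have $T_h\le5\nu^2T_{h-1}$ and $W_h\le(N+\nu)W_{h-1}$. The number of jobs also grows by a polynomial factor at each level. The reduction is therefore polynomial, and so are all its numbers. The gap is between $1$ and $3/4+3\eta$, and we take $\eta\le\varepsilon/3$. ∎

**Unit profits.** The same gap holds for unit profits if only the number of *types* is required to be constant. Give each level $h$ its own copy of the types. Multiply the sizes of its configurations by $\omega_h$, where $\omega_0=W_0$, and replace each of its jobs by $\omega_h$ jobs of profit 1. The windows and processing times are unchanged, and so is the profit that a batch of each level can carry. The proof above therefore applies.

**Many types.** In the list form, the ratio $4/3$ requires a bound on the number of types. Given an instance of maximum $k$-coverage, create a unit-profit job with window $[0,k]$ for each element. For each set, create a type on which exactly its elements can run, in time 1, and a configuration with enough RUs of that type. The optimum equals the maximum coverage. By [18], a ratio of $e/(e-1)-\varepsilon$ is then NP-hard.

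## 4 Algorithm for DPMSS

We now match the lower bound. Throughout this section, $1/\varepsilon$ is an integer and $\varepsilon\le1/4$.

### 4.1 Algorithm for Few RU Types

**The grid.** Let $\lambda=\lceil\varepsilon^{-1}\ln(2n^2)\rceil$. For $M\in P\cup\{0\}$, let $g(M)$ be the largest power of two that is at most $\max\{1,M/n\}$. Let $S$ be the set of all numbers
$$r_j+p_1+\dots+p_{\lambda-1}+i\cdot g(M),$$
where $j$ is a job, $p_1,\dots,p_{\lambda-1},M\in P\cup\{0\}$, and $i\in\{0,\dots,2n^2\}$.

The set $S$ contains all release times. Add all deadlines, and then enough larger integers to obtain a *grid* $t_0<t_1<\dots<t_{2^H}$ with $H$ as small as possible.

We use only tickets $(k,p,a,b)$ in which $a$ is a grid point and $b$ is a grid point minus an element of $P\cup\{0\}$. Let $\mathcal U$ be the set of these tickets. Define
$$Z=\{\lceil(1+\varepsilon)^i\rceil:i=0,1,\dots\}\cap[1,n],\qquad K=8\kappa(H+1)|Z| .$$

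**The graph.** A *state* is a pair $(e,\beta)$.

- The number $e$ is 0, or a grid point plus an element of $P$. It records when the channel becomes free.
- The *balance* $\beta\in\{-n,\dots,n\}^{\mathcal U}$ has at most $K$ nonzero entries. For each ticket, it records the number of copies issued minus the number claimed so far. It may be negative.

The layered graph $G$ has one *issue layer* at each grid point. For each job $j$ it has two *claim layers*, one at time $r_j$ and one at time $d_j$. The layers are sorted by time, with ties broken arbitrarily.

A layer is a set of edges from one copy of the state set to the next. Every layer joins each state to itself. The other edges are as follows.

- The issue layer at time $t$ joins $(e,\beta)$ to $(e',\beta')$ if $e\le t$ and $\beta'-\beta$ is an issue at time $t$ that occupies $[t,e')$.
- A claim layer of $j$ joins $(e,\beta)$ to $(e,\beta-\mathbf 1_\tau)$ if $j$ accepts $\tau$ and both pairs are states. We call this a *claim edge* of $j$.

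Before the first layer we keep only the state $(0,\mathbf 0)$, which is the source. One more layer joins all states of balance $\mathbf 0$ to a single vertex. We append layers with one edge each until the number $L$ of layers is a power of two.

By a *path* we mean a path from the source through all layers. Its profit is the total profit of the jobs that have a claim edge on it. A path is *clean* if no job has two claim edges on it.

**The linear program.** Number the vertex sets of $G$ by *positions* $0,\dots,L$. Bisect $[0,L]$ repeatedly to obtain a binary tree of *segments*. The leaves $[i-1,i]$ correspond to the layers. We write $I'$ and $I''$ for the children of a segment $I$.

A *view* at $I$ chooses one vertex at position $0$, one at position $L$, and one at the midpoint of every proper ancestor of $I$. These positions include both endpoints of $I$. The root has exactly one view, and siblings have the same views. We write $\psi\succeq\phi$ if the view $\psi$ extends the view $\phi$.

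There is a variable $x_{I,\phi}\ge0$ for every segment $I$ and every view $\phi$ at $I$.

For a job $j$, let $I_j$ be the smallest segment that contains both of its claim layers. One of these layers lies in $I_j'$ and the other in $I_j''$. For a view $\psi$ at these two children, let $y'_{j,\psi}$ be the sum of the variables $x_{F,\phi}$, where $F$ is the claim layer of $j$ in $I_j'$ and $\phi\succeq\psi$ ranges over the views that select a claim edge in $F$. Define $y''_{j,\psi}$ in the same way for $I_j''$.

The program maximizes $\sum_j w_j\sum_\psi(y'_{j,\psi}+y''_{j,\psi})$ subject to the following constraints.

- **(C1)** The variable of the root equals 1.
- **(C2)** For every internal segment $I$, we have $x_{I',\psi}=x_{I'',\psi}$ for all $\psi$, and $\sum_{\psi\succeq\phi}x_{I',\psi}=x_{I,\phi}$ for all $\phi$.
- **(C3)** For every leaf $F$, we have $x_{F,\phi}=0$ unless the vertices that $\phi$ selects at the endpoints of $F$ are joined by an edge.
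- **(C4)** For every job $j$ and every view $\psi$ at $I_j'$, we have $y'_{j,\psi}+y''_{j,\psi}\le x_{I_j',\psi}$.

> **Algorithm 1**
>
> 1. Build the grid and the graph $G$, and solve the linear program.
> 2. Start at the root segment with its unique view.
> 3. At an internal segment $I$ with view $\phi$, choose a view $\psi\succeq\phi$ at its children with probability $x_{I',\psi}/x_{I,\phi}$. This fixes the vertex at the midpoint of $I$.
> 4. Repeat Step 3 independently in $I'$ and $I''$, both with view $\psi$, until the leaves are reached.
> 5. Convert the resulting path into a schedule by Observation 4.

Lemma 13 also shows how to make Step 3 deterministic.

### 4.2 Analysis

**Runtime.** Let $\Lambda=\log(\kappa n)$. We have $|S|\le n(\kappa n+1)^{\lambda}(2n^2+1)$, so $H=O(\Lambda^2/\varepsilon)$. Also $|Z|=O(\Lambda/\varepsilon)$, and both $\log|\mathcal U|$ and $\log L$ are $O(H+\Lambda)$.

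The number $Q$ of states therefore satisfies $\log Q=O(K(H+\Lambda))$. There are fewer than $2L$ segments, and each has at most $Q^{\log_2L}$ views. The linear program thus has
$$\exp\big(O(K(H+\Lambda)^2)\big)=\exp\big(O(\kappa\,\varepsilon^{-4}\Lambda^7)\big)$$
variables and constraints. Every step takes time polynomial in this quantity and in the input length.

**Approximation Ratio.** The rest of this subsection proves our main theorem.

**Theorem 8.** For every $\varepsilon\in(0,1)$, DPMSS with $\kappa$ RU types, in budget form or in list form, has a deterministic $(4/3+\varepsilon)$-approximation algorithm. Its running time is $\exp(O(\kappa\,\varepsilon^{-4}\log^7(\kappa n)))$ times a polynomial in the input length.

We begin with feasibility.

**Lemma 9.** Algorithm 1 reaches view $\phi$ at segment $I$ with probability $x_{I,\phi}$. It always produces a path, and it returns a schedule with the profit of that path.

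*Proof.* The first statement follows from (C1) and (C2) by induction on the depth. By (C3), consecutive chosen vertices are joined by an edge.

Along a path, the first coordinate of the state keeps the issues disjoint. The balance starts and ends at zero, so every ticket is claimed as often as it is issued. The path therefore describes a plan, and Observation 4 applies. ∎

Next we show that $G$ contains a clean path of nearly optimal profit. The first step moves the start times onto the grid.

**Lemma 10.** Some schedule of profit at least $(1-2\varepsilon)\mathrm{OPT}$ has all its start times in $S$.

*Proof.* Number the batches of an optimal schedule in time order. There are at most $n$ of them. Let batch $i$ have start $s_i$ and length $\ell_i$, and let $R_i$ be the latest release time among its jobs.

Delete each batch independently with probability $\varepsilon$. For a range of at least $\lambda$ consecutive batches, the probability that its $\lambda$ longest batches all survive is at most $e^{-\varepsilon\lambda}\le1/(2n^2)$. Here ties are broken by index. There are fewer than $n^2$ ranges. By Markov's inequality, the deleted profit exceeds $2\varepsilon\,\mathrm{OPT}$ with probability at most $1/2$. We can therefore fix an outcome in which none of these events occurs.

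For $a\le i$, consider the batches $a,\dots,i-1$. Let $M$ be the largest length of a deleted batch among them, or 0 if none is deleted. Fewer than $\lambda$ of these batches are longer than $M$.

Let $U(a,i)$ be the sum of the lengths of the surviving batches in this range, where each length that is at most $M$ is first rounded up to a multiple of $g(M)$. This quantity has three properties.

1. $U(a,i)\le\ell_a+\dots+\ell_{i-1}$. The rounding adds at most $n(g(M)-1)\le M$, and the deleted batches have total length at least $M$.
2. $U(a,i+1)\ge U(a,i)$, and $U(a,i+1)\ge U(a,i)+\ell_i$ if batch $i$ survives. When the range grows, $M$ does not decrease and $g(M)$ is replaced by a multiple of itself. So no term decreases.
3. $R_a+U(a,i)\in S$. At most $\lambda-1$ terms are not rounded. Since $g(M)>M/(2n)$, each rounded term is at most $2n\,g(M)$.

Define $s_i'=\max_{a\le i}\,(R_a+U(a,i))$, and start each surviving batch $i$ at $s_i'$.

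Taking $a=i$ gives $s_i'\ge R_i$. Property 1 and $R_a\le s_a$ give $s_i'\le s_i$, so all deadlines are met. By Property 2, the surviving batches are disjoint. By Property 3, $s_i'\in S$. ∎

The next lemma lets a group of jobs share a small number of distinct tickets, whatever their profits are.

**Lemma 11.** Let items $1,\dots,t$, with $t\le n$, have nonnegative profits. One can keep items carrying at least a $1-\varepsilon$ fraction of the total profit, and choose for each kept item $i$ two indices $f(i)$ and $z(i)$, such that $f$ is injective, $z(i)\in Z$, and
$$1\le f(i)\le z(i)\le i .$$

*Proof.* Let $q=1/\varepsilon$. Discard the residue class modulo $q$ that has the least profit. Let $f(i)$ be the rank of $i$ among the kept items. Then
$$i-f(i)\ge\lfloor(i-1)/q\rfloor .$$
Let $z(i)$ be the ceiling of the largest power of $1+\varepsilon$ that is at most $i$. Then $i/(1+\varepsilon)<z(i)\le i$, and so $q(i-z(i))<i$. Both sides are integers, which gives $i-z(i)\le\lfloor(i-1)/q\rfloor$. Hence $f(i)\le z(i)$. ∎

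We can now prove the structural statement on which the algorithm rests.

**Lemma 12.** If a schedule has profit $w$ and all its start times lie on the grid, then $G$ has a clean path of profit at least $(1-\varepsilon)w$.

*Proof.* A *cell* is a time interval of the form $[t_{i2^h},t_{(i+1)2^h}]$. The cells form a binary tree with $H+1$ levels. The common endpoint of the two children of a cell is its *split point*.

*Forming groups.* Let a scheduled job $j$ run on type $k$ during $E_j=[s,s+p_{kj}]$. Let $v$ be the smallest cell that contains $E_j$. We put $j$ into a group, and we give each group a *host* cell.

- **Case 1: $v$ lies inside the window of $j$.** Let $u$ be the largest cell that contains $v$ and lies inside the window. Put $j$ into the *inner group* $(u,k)$. The host is the parent of $u$, or $u$ itself if $u$ is the root.
- **Case 2: $v$ does not lie inside the window of $j$.** Put $j$ into the *crossing group* $(v,k)$. The host is $v$.

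In both cases the host contains $E_j$. It also contains $r_j$ or $d_j$. This is clear for the root. Any other host meets the window without lying inside it, so it contains an endpoint of the window.

*Tickets for a crossing group.* In Case 2, the cell $v$ is not a leaf. Indeed, the endpoints of the window are grid points, so a leaf that contains $E_j$ lies inside the window.

By the minimality of $v$, the split point of $v$ lies in the interior of $E_j$. Only one batch can have this point in its interior. Hence the whole group belongs to a single batch, say with start $s$ and length $\ell$.

For each job of the group, this batch issues the ticket $(k,\ell,s,s)$ and the job claims it. The job accepts the ticket because it was feasibly scheduled in that batch.

*Tickets for an inner group.* Let $u=[\alpha,\alpha']$. Number the jobs of the group $(u,k)$ so that their processing times on type $k$ satisfy $p_1\ge p_2\ge\cdots$. Apply Lemma 11. A kept job $i$ claims the ticket
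$$\tau_i=(k,\ p_{z(i)},\ \alpha,\ \alpha'-p_{z(i)}).$$
It accepts $\tau_i$, since $p_i\le p_{z(i)}$ and its window contains $u$.

The ticket is issued by the batch that contained job $f(i)$, on the RU of that job. If this batch starts at $s$, then $[s,s+p_{f(i)}]\subseteq u$ and $p_{f(i)}\ge p_{z(i)}$. So $\alpha\le s\le\alpha'-p_{z(i)}$, and the ticket is no longer than the batch.

Since $f$ is injective, every RU of every batch issues at most one ticket. We have obtained a plan of profit at least $(1-\varepsilon)w$ in which no job claims twice. Each group uses at most $|Z|$ distinct tickets, all in $\mathcal U$.

*Placing the plan in $G$.* Put each issue into the issue layer of its start time. Put each claim into a claim layer of its job whose time lies in the host of the job's group. Then all issues and claims of a group take place at times inside its host.

It remains to check that every intermediate balance is allowed. At most $n$ copies are issued in total, so all entries lie in $[-n,n]$.

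Consider the balance just after a layer at time $t$. A group whose host does not contain $t$ has either not begun or has finished, so it contributes zero. At most $2(H+1)$ cells contain $t$. A cell hosts at most $4\kappa$ groups: its own crossing groups, the inner groups of its two children and, if it is the root, its own inner groups. The balance therefore has at most $8\kappa(H+1)|Z|=K$ nonzero entries. ∎

The last lemma bounds the loss in the rounding.

**Lemma 13.** If $G$ has a clean path of profit $w$, then the expected profit of Algorithm 1 is at least $3w/4$. A path of at least this profit can be found deterministically within the stated running time.

*Proof.* Set $x_{I,\phi}=1$ if $\phi$ agrees with the clean path, and $x_{I,\phi}=0$ otherwise. This satisfies (C1)–(C3). It satisfies (C4) because the path is clean. The optimum of the linear program is therefore at least $w$.

Now let $x$ be an optimal solution, and fix a job $j$. Condition on the event that the children of $I_j$ receive the view $\psi$. This event has probability $x_{I_j',\psi}$, which we may assume to be positive.

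The two subtrees are then sampled independently. By Lemma 9, the two claim layers of $j$ use claim edges with conditional probabilities
$$\gamma'=\frac{y'_{j,\psi}}{x_{I_j',\psi}},\qquad \gamma''=\frac{y''_{j,\psi}}{x_{I_j',\psi}} .$$
Constraint (C4) gives $\gamma'+\gamma''\le1$. The conditional probability of at least one claim is thus
$$\gamma'+\gamma''-\gamma'\gamma''\ \ge\ \gamma'+\gamma''-\frac{(\gamma'+\gamma'')^2}{4}\ \ge\ \frac34(\gamma'+\gamma'').$$
Multiply by $w_j\,x_{I_j',\psi}$ and sum over $j$ and $\psi$. The expected profit is at least three quarters of the optimum of the linear program.

To remove the randomness, fix the midpoints one at a time from the top down. At each step, among the choices of positive probability, take one that maximizes the conditional expected profit. This expectation can be computed job by job.

- If the midpoint of $I_j$ is not yet fixed, average $\gamma'+\gamma''-\gamma'\gamma''$ over the views $\psi$ that agree with the choices made so far. Their conditional probabilities are proportional to $x_{I_j',\psi}$.
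- If it is fixed, the two claims are conditionally independent. The probability of each is the fraction of $x$-weight on claim edges, among the views at its leaf that agree with the choices made so far.

Both computations take time polynomial in the size of the linear program. ∎

*Proof of Theorem 8.* By Lemmas 10 and 12, the graph $G$ has a clean path of profit at least $(1-3\varepsilon)\mathrm{OPT}$. By Lemmas 9 and 13, we find a schedule of profit at least $\frac34(1-3\varepsilon)\mathrm{OPT}$. Scaling $\varepsilon$ by a constant gives the theorem. ∎

### 4.3 Extension to Several Channels

Suppose now that the $\kappa$ types are partitioned among several *channels*. Each channel has its own configurations and its own sequence of disjoint batches. Different channels are not synchronized, and each job may be sent on at most one of them.

If every channel consists of a single RU, this is weighted throughput maximization on $\kappa$ unrelated machines.

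**Theorem 14.** Theorem 8 also holds for several channels with $\kappa$ types in total. In particular, weighted non-preemptive throughput maximization on any constant number of unrelated machines has a deterministic $(4/3+\varepsilon)$-approximation in quasi-polynomial time.

*Proof.* Use one issue layer for each pair of a grid point and a channel. Let a state record one value $e$ for each channel. There are at most $\kappa$ channels, so the bounds on $\log Q$ and $\log L$ are unchanged.

Apply Lemma 10 to each channel separately. In Lemma 12, the type $k$ determines the channel. Hence a crossing group $(v,k)$ still belongs to a single batch, and the rest of that proof is the same.

Every job still has exactly two claim layers. Lemmas 9 and 13 therefore apply as before. ∎

### 4.4 Extension to a Slightly Faster Channel

The instances of Theorem 5 depend on very small relative differences between processing times. We now show that the gap disappears when there are few distinct processing times, or when a small speed-up allows us to round them.

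**Theorem 15.** Suppose that there are $D$ distinct finite processing times. Then a schedule of profit at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in time $\exp(O(\kappa D\,\varepsilon^{-3}\log^5(\kappa n)))$ times a polynomial in the input length.

For an arbitrary instance whose finite processing times are at most $\delta$, the same profit can be achieved on a channel of speed $1+\varepsilon$. The running time is as above with $D=O(1+\varepsilon^{-1}\log\delta)$.

*Proof.* We give every job a *single* claim layer. Let $v_j$ be the smallest cell that contains the window of $j$. Let $c(v_j)$ be its split point, or its left endpoint if it is a leaf. This point lies in the window of $j$, and we place the claim layer of $j$ there.

We also replace $K$ by $6\kappa D(H+1)|Z|$. The profit of a path is now a sum of edge weights, so a best path is found by a longest-path computation. This takes the stated time.

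It remains to exhibit a good path. Start from the schedule of Lemma 10. Group its jobs by their cell $v=v_j$, their type $k$, their processing time $p$, and their position relative to $c=c(v)$. Write $s_i$ for the start time of job $i$ in a group. There are three positions.

- **Jobs that finish by time $c$.** Order them by non-increasing start time and apply Lemma 11. A kept job $i$ claims $(k,p,s_{z(i)},c-p)$. It accepts this ticket, since $r_i\le s_i\le s_{z(i)}$ and $c\le d_i$. The RU of job $f(i)$ can issue it, since $s_{z(i)}\le s_{f(i)}\le c-p$.
- **Jobs that start at time $c$ or later.** Order them by non-decreasing start time and apply Lemma 11. A kept job $i$ claims $(k,p,c,s_{z(i)})$. It accepts this ticket, since $r_i\le c$ and $s_{z(i)}+p\le s_i+p\le d_i$. The RU of job $f(i)$ can issue it, since $c\le s_{f(i)}\le s_{z(i)}$.
- **Jobs that run across $c$.** These belong to one batch, say with start $s$. Each of them claims $(k,p,s,s)$, issued by its own RU.

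All issues and claims of a group take place inside its cell $v$. A cell has at most $3\kappa D$ groups, and each uses at most $|Z|$ distinct tickets. As in Lemma 12, every balance has at most $6\kappa D(H+1)|Z|$ nonzero entries. So there is a path of profit at least $(1-3\varepsilon)\mathrm{OPT}$, and scaling $\varepsilon$ proves the first statement.

For the second statement, replace each finite processing time $p$ by the ceiling $p'$ of the largest power of $1+\varepsilon$ that is at most $p$. Then $p/(1+\varepsilon)<p'\le p$, and only $O(1+\varepsilon^{-1}\log\delta)$ values remain. The optimum does not decrease. Every schedule for the rounded instance is feasible for the original instance at speed $1+\varepsilon$. ∎

## 5 Conclusion

We have determined how well synchronized deadline scheduling over fixed lists of RU configurations can be approximated in quasi-polynomial time. Unless NP has quasi-polynomial algorithms, the threshold is $4/3$. Both bounds come from the same feature of the problem: the interior of a job's window can be handled almost without loss, while the choice between its two ends is hard to coordinate across jobs. The algorithm also applies to bandwidth budgets with few RU types, and to weighted throughput on a constant number of machines.

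Three questions remain open.

- Can the ratio $4/3+\varepsilon$ be reached in polynomial time?
- Is a better ratio possible in the budget form, or for the particular list in the WiFi 6 standard? Our lower bound covers neither.
- What is the best ratio in the budget form when the number of RU types is unbounded?
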